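\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\ev}{\mathrel{|\!\!\sim}}
\newcommand{\ga}{\alpha}
\newcommand{\gb}{\beta}
\newcommand{\gd}{\delta}
\newcommand{\cd}{\mathcal{D}}
\newcommand{\cl}{\mathcal{L}}
\newcommand{\NP}{\mathrm{NP}}
\newcommand{\PP}{\mathrm{PP}}
\newcommand{\PT}{\mathrm{P}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\len}{\mathrm{len}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\title{The Number of Defaults in Representations of\\ Rational Inference}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A rational inference relation on a finite propositional language can be generated
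by a list of defaults, applied in order of priority and skipped when inconsistent.
If the relation has $R$ ranks, the list needs at least $\lceil\log_2R\rceil$
defaults. We ask how nearly this bound can be met without making the formulas
large. We show that, with auxiliary atoms and at polynomial cost in size, every list
with $R$ ranks can be replaced by a list of $\lceil\log_2R\rceil+1$ defaults that
draws the same conclusions in the original language. The same holds for a ranked
consequence operator whose chain consists of $R$ instances of one formula, if the
indices of these instances have short certificates. The last default can always be
saved if and only if $\PP\subseteq\NP/\poly$. Without auxiliary atoms, and assuming
one-way functions secure against circuits, lists of polynomial size admit no bound
on their length that is polynomial in $\log_2R$.
\end{abstract}

\section{Introduction}

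The rational inference relations of Lehmann and Magidor (\cite{LM92}) have several
equivalent descriptions. Building on~\cite{GM94}, Georgatos (\cite{GEO96})
identified them with a class of orderings of formulas, and also with the
\emph{ranked consequence operators}, which are induced by chains of theories. He
considered two ways of obtaining such an operator from a prioritized list of
defaults:
\begin{itemize}
\item the \emph{strict} way adds the defaults to the premise one after another and
stops at the first that would cause an inconsistency, and
\item the \emph{liberal} way skips such a default and goes on with the next.
\end{itemize}
He also translated each kind of list into the other. A liberal list of length $m$
becomes a chain indexed by the subsets of the list, while a chain becomes a liberal
list with one entry for every link. So a round trip turns $m$ defaults into about
$2^m$.

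The length of a list is worth controlling. A liberal list of length $m$ answers a
query with $m+1$ successive calls to the underlying entailment (see~\cite{NEB94}
for the complexity of both readings). Such a list separates at most $2^m$ degrees
of normality, or \emph{ranks}, so a relation with $R$ ranks needs
$\lceil\log R\rceil$ defaults. (Logarithms are to base two.) A given list can be
much longer than that. On $n$ atoms, for instance, we have $\log R\le n$, however
many defaults were written down. One can always reach the bound by taking the binary
digits of the rank as defaults, but these digits need not have short definitions.
This suggests two questions.
\begin{itemize}
\item Can a list, or a concisely described chain, be reduced to about $\log R$
defaults while its size stays polynomial?
\item Can the bound $\lceil\log R\rceil$ be met exactly?
\end{itemize}

We answer both, allowing the new list to use auxiliary atoms that do not occur in
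queries. The first answer is positive and needs no assumption:
$\lceil\log R\rceil+1$ defaults suffice for every list with $R$ ranks. They also
suffice for every chain of $R$ instances of one formula, when the indices have short
certificates. In fact $\lceil\log((1+1/d)R)\rceil$ defaults suffice, at a cost
polynomial in $d$, so the bound is met exactly unless $R$ is a power of two or lies
just below one. The second answer is that the bound can always be met if and only if
$\PP\subseteq\NP/\poly$, an inclusion that would collapse the polynomial hierarchy.
Finally, the auxiliary atoms matter. If one-way functions secure against circuits
exist, there are lists, longer than any prescribed power of $\log R$, that can hardly
be shortened without such atoms at polynomial size.

The closest earlier work that we know is by Liberatore (\cite{LIB24}). He proved
that liberal lists, which he studies as histories of lexicographic revisions, can be
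exponentially more compact than lists of levels, and he raised the problem of making
a given list shorter. His comparisons keep the alphabet fixed and give no bound in
terms of $R$. Our notion of equivalence, which compares only the answers to queries
in the original language, is that of~\cite{CDLS99}. The proof of the positive result
takes its nested random samples from skip lists (\cite{PUG90}), and it exploits the
same kind of slack as padded sorting (\cite{HR92}). We say more about these
connections in Section~\ref{sec:ladders}.

Section~\ref{sec:systems} sets up default systems and chains.
Section~\ref{sec:ladders} contains the main construction, a labelling of concisely
described orders. Section~\ref{sec:upper} turns the labels into defaults, and
Section~\ref{sec:lower} gives the limits of shortening. We sum up in
Section~\ref{sec:conclusion}. The proofs for
Sections~\ref{sec:ladders}--\ref{sec:lower} are in the appendix.

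\section{Default systems and their ranks}
\label{sec:systems}

Let $\cl_X$ be the propositional language on a finite set $X$ of atoms, with
classical entailment $\vdash$. A \emph{world} is a truth assignment to $X$. We
identify it with the conjunction of literals that describes it, and we read bit
strings as binary numbers when convenient. The \emph{size} of a formula, or of a
finite family of formulas, is the number of its distinct subformulas plus the number
of atoms of its language and the number of members of the family. Up to a polynomial,
this is the size of a Boolean circuit.

\begin{definition}
A \emph{score} is a partial function $\sigma$ from worlds to natural numbers. The
worlds in its domain are called \emph{possible}. The \emph{relation of $\sigma$} is
given by: $\ga\ev\gb$ iff $\gb$ is true in all those possible models of $\ga$ whose
score is greatest.
\end{definition}

The relations of scores are exactly the rational inference relations on $\cl_X$
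(\cite{LM92}). A world $x$ is impossible iff $x\ev\bot$. For distinct possible worlds,
$\sigma(x)>\sigma(y)$ iff $x\lor y\ev x$. Hence \emph{two scores have the same
relation iff they have the same domain and order it in the same way}. In particular,
the number of values of $\sigma$ depends only on its relation. We call it the number
of \emph{ranks}. We always assume that some world is possible.

\begin{definition}
A \emph{liberal system} $\cd=\langle H;\gd_1,\ldots,\gd_m\rangle$ consists of a
formula $H$, the \emph{hard constraint}, and a list of formulas, the
\emph{defaults}. Given $\ga$, start with $\ga\land H$ and go through the list,
adding each default that is consistent with what has been collected so far. We put
$\ga\ev_\cd\gb$ iff the result entails $\gb$.

Let $\cd$ be a system on the atoms $X\cup Z$. It \emph{presents} a relation $\ev$ on
$\cl_X$ if $\ev_\cd$ and $\ev$ agree on $\cl_X$. The atoms in $Z$ are
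\emph{auxiliary}.
\end{definition}

This is the liberal reading as described in words in~\cite[Section~5]{GEO96}. There
the entries are sets of formulas, applied in full or not at all, and here we replace
each set by its conjunction. The hard constraint strengthens the underlying
entailment, as in~\cite[Section~2]{GEO96}. For a model of $H$, let $\sigma_\cd$ be
the number whose binary digits are the truth values of $\gd_1,\ldots,\gd_m$, with the
most significant digit first.

A chain can have exponentially many links and still be easy to describe. We make
this precise as follows.

\begin{definition}
A formula $\varphi(p,z)$ is a \emph{certificate} for the set of those assignments to
$p$ which extend to a model of $\varphi$. A set or relation given in this way is
\emph{certified}.

A \emph{schematic chain} consists of a nonempty certified set
$I\subseteq\{0,1\}^k$ and a formula $B(p,x)$ with $k$ parameter atoms $p$, such that
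the \emph{links} $B_i=B(i,x)\in\cl_X$, for $i\in I$, are pairwise comparable under
$\vdash$. Its size is that of $B$ together with the certificate. Its \emph{ranked
consequence operator} (\cite[Section~4]{GEO96}) is given by

\medskip
\begin{tabular}{rcl}
$\ga\ev\gb$ & iff & either $B_i\land\ga$ is consistent and entails $\gb$, for some
$i\in I$,\\
&& or $B_i\vdash\neg\ga$, for all $i\in I$.
\end{tabular}
\end{definition}

\begin{lemma}\label{lem:scores}
\leavevmode
\begin{enumerate}
\item A liberal system $\cd$ on $X\cup Z$ presents the relation of the score
\[\sigma(x)=\max\{\sigma_\cd(x,z):(x,z)\models H\},\]
which is undefined when there is no such $z$.
\item The operator of a schematic chain is the relation of the score that counts the
indices $i\in I$ with $x\models B_i$, and is undefined when there are none.
\item A system that presents a relation with $R$ ranks has at least
$\lceil\log R\rceil$ defaults.
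\end{enumerate}
\end{lemma}

\begin{proof}
For Part~1, going through the list retains exactly those models of $\ga\land H$ that
maximize $\sigma_\cd$. If $\ga\in\cl_X$, their restrictions to $X$ are the possible
models of $\ga$ that maximize $\sigma$. Part~3 follows, since $\sigma$ has at most
$2^m$ values.

For Part~2, the second clause in the definition of the operator applies iff $\ga$ has
no possible model. Otherwise, let $B_i$ be a strongest link consistent with $\ga$.
The first clause then holds iff $B_i\land\ga\vdash\gb$. The models of $B_i\land\ga$
satisfy every link consistent with $\ga$, and the other models of $\ga$ do not. So
they are the models of $\ga$ with the greatest score.
\end{proof}

\begin{example}\label{ex:chain}
Let $\cd$ be a liberal system with $m\ge1$ defaults and $R$ ranks. Let
$I\subseteq\{0,1\}^m$ be the set of values of $\sigma_\cd$. It is certified, since a
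value is witnessed by a world that attains it. Let $B(p,x)$ say that $x\models H$ and
$\sigma_\cd(x)\ge p$. This is a schematic chain, of size polynomial in that of $\cd$,
with operator $\ev_\cd$ and with exactly $R$ links. It is the strict form of $\cd$
with the repetitions removed.
\end{example}

\section{Ladders}
\label{sec:ladders}

By Lemma~\ref{lem:scores}, a short system amounts to a score with small values that
is a \emph{maximum over short witnesses}, that is, an optimization function in the
sense of Krentel (\cite{KRE88}). The position of an element in a linear order is a
maximum, namely the length of a longest chain below it. But the witnesses are
exponentially long. We shorten them by letting a randomly chosen element stand in for
many others, and by rewarding it with slightly more than its due.

\begin{definition}
Let $\prec$ be a strict partial order on a finite set $I$, let
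$I=I_0\supseteq I_1\supseteq\cdots\supseteq I_T$, and let $\lambda>2$. A
\emph{ladder below $i$} is a possibly empty sequence of \emph{rungs}
$(i_1,\ell_1),\ldots,(i_t,\ell_t)$ such that
\[i_1\prec\cdots\prec i_t\prec i,\qquad T\ge\ell_1\ge\cdots\ge\ell_t\ge0,\qquad
i_j\in I_{\ell_j}\ \text{for all }j.\]
The rung $(i_j,\ell_j)$ has \emph{level} $\ell_j$ and \emph{weight}
$\lambda^{\ell_j}$. The weight of a ladder is the sum of the weights of its rungs.
We write $U(i)$ for the greatest weight of a ladder below $i$.
\end{definition}

If $i\prec j$, the rung $(i,0)$ can be appended to any ladder below $i$, and the
result is a ladder below $j$. Therefore, whatever the sets $I_\ell$ are,
\begin{equation}\label{eq:step}
i\prec j\quad\text{implies}\quad U(j)\ge U(i)+1.
\end{equation}

\begin{example}
Let $I=\{1,\ldots,9\}$ in its usual order, $I_1=\{2,3,6,8\}$, $I_2=\{3,8\}$, and
$\lambda=5/2$. The integer parts of $U(1),\ldots,U(9)$ are $0,1,2,6,7,8,9,10,12$.
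The heaviest ladder below $9$ has just the two rungs $(3,2)$ and $(8,2)$.
\end{example}

We shall take each $I_{\ell+1}$ to be a random half of $I_\ell$. Since $\lambda>2$, a
long run of rungs of one level can then be traded for a heavier run of the next
level, so heaviest ladders are short. Since $\lambda$ is very close to $2$, they
weigh little more than $|I|$.

Here are the parameters. Let $I\subseteq\{0,1\}^k$, where $k\ge1$, and let $N$ and
$d$ be positive integers with $|I|\le N\le2^k$. Put
\[\varepsilon=\frac1{4d},\qquad\eta=\frac\varepsilon k,\qquad\lambda=2+\eta,\qquad
L=\frac{100k}{\eta^2}=1600d^2k^3.\]
Let $T$ be the greatest integer $T\ge0$ with $N2^{-T}\ge L/\varepsilon$, and let
$T=0$ if there is none. Put $\mu=N2^{-T}$. Then $T\le k$ and $\mu<2L/\varepsilon$.
Choose functions $h_1,\ldots,h_T\colon\{0,1\}^k\to\{0,1\}$ independently, each in such
a way that its values at any $L$ distinct points are independent fair bits. Let
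\[I_\ell=\{i\in I:h_1(i)=\cdots=h_\ell(i)=1\}.\]

\begin{lemma}\label{lem:good}
With probability at least $9/10$, both of the following hold.
\begin{enumerate}
\item[(a)] Whenever $\ell<T$ and $I_\ell$ contains a chain of $L$ elements with least
element $a$ and greatest element $b$, the set $I_{\ell+1}$ contains a chain of more
than $L/\lambda$ elements $i$, all satisfying $a\preceq i\preceq b$.
\item[(b)] $|I_T|\le(1+\varepsilon)\mu$.
\end{enumerate}
\end{lemma}

\begin{lemma}\label{lem:heavy}
Suppose that (a) and (b) hold. Then, for every $i\in I$, each heaviest ladder below
$i$ has at most $M=(k+16d)L$ rungs, and $U(i)<(1+1/d)N$.
\end{lemma}

A ladder with $M$ rungs can be written down and checked. This gives the labelling
we need.

\begin{theorem}\label{thm:labels}
There is a randomized algorithm that receives certificates of total size $s$ for a
set $I\subseteq\{0,1\}^k$ and for a strict partial order $\prec$ on $I$, together with
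positive integers $d$ and $N$ such that $|I|\le N\le2^k$. In time polynomial in $s$
and $d$, it produces a certificate for a relation $F\subseteq I\times\mathbb N$. With
probability at least $9/10$, the function
\[u(i)=\max\{v:(i,v)\in F\}\]
is defined on all of $I$ and has these properties:
\begin{enumerate}
\item if $i\prec j$, then $u(i)<u(j)$;
\item if $i$ and $j$ have the same predecessors, then $u(i)=u(j)$;
\item $u(i)<(1+1/d)N$, for all $i\in I$.
\end{enumerate}
\end{theorem}

Let us compare this with what is known about orders. Exact positions are
$\#\PT$-hard to compute, even in a polynomial-time set under the lexicographic order
(\cite{GS91}). Approximate positions are much easier, and Hirsch and Volkovich
(\cite{HV25}) use them to find the minimum of a linear order given by a circuit, a
problem studied by Korten and Pitassi (\cite{KP24}). But an approximate position does
not tell two neighbours apart, and a score has to. Padded sorting (\cite{HR92}) does
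tell them apart: it places $N$ keys in order in $(1+o(1))N$ cells. However, it is a
parallel algorithm that inspects all the keys. In Theorem~\ref{thm:labels} the number
of keys may be exponential, the order may be partial, only positive information about
it is certified, and the cell of each key is a single maximum over short witnesses.

\section{Shortening chains and lists}
\label{sec:upper}

To obtain a default system, we let the hard constraint check a ladder and we take
the binary digits of the integer part of its weight as the defaults. The liberal
reading then finds the heaviest ladder by itself.

\begin{theorem}\label{thm:chains}
There is a randomized algorithm that receives a schematic chain of size $s$ with
index set $I\subseteq\{0,1\}^k$, and positive integers $d$ and $N$ with
$|I|\le N\le2^k$. In time polynomial in $s$ and $d$, it produces a liberal system
with auxiliary atoms and with
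\[\lceil\log((1+1/d)N)\rceil\]
defaults. With probability at least $9/10$, this system presents the ranked
consequence operator of the chain. Its defaults are atoms and its hard constraint is
in 3-CNF.
\end{theorem}

Take $d=1$ and $N=2^k$. Then a schematic chain with $k$ parameters is presented by
$k+1$ defaults. So the round trip from liberal lists to chains and back need only
cost one default, and the way back is open to every schematic chain, whether or not
it came from a list. Applying the theorem to Example~\ref{ex:chain} with $N=R$, we get
our main result.

\begin{corollary}\label{cor:lists}
Let $\cd$ be a liberal system of size $s$ with $R$ ranks, and let $d\ge1$. Then
$\ev_\cd$ is presented by a liberal system with auxiliary atoms, of size polynomial in
$s$ and $d$, with $\lceil\log((1+1/d)R)\rceil$ defaults. In particular,
$\lceil\log R\rceil+1$ defaults suffice at size polynomial in $s$.
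\end{corollary}

Here $R$ is the number of ranks of $\cd$ on its whole language. To construct the new
system one needs $R$, or an upper bound to be used in its place. We note three
consequences.
\begin{itemize}
\item Once the new system is stored, each query $\ga\ev_\cd\gb$ takes
$\lceil\log R\rceil+2$ satisfiability tests of polynomial size, however long $\cd$
was. Up to an additive constant, this is the cost of a binary search through the
strict form of $\cd$, which may be exponentially large.
\item The corollary applies to every score computed by a circuit, because the binary
digits of such a score form a liberal system. An example is the total weight of the
true formulas in a weighted base.
\item If every world is possible, as in the expectation inference relations
of~\cite{GM94}, no hard constraint is needed. Replace each new default $\gd$ by
$H\land\gd$, and $H$ by $\top$. Assignments that violate $H$ then have score $0$, so
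the maxima in Lemma~\ref{lem:scores} do not change.
\end{itemize}

Theorem~\ref{thm:labels} does not require the order to be linear, and this lets us
treat preferential models (\cite{KLM90}) as well. A \emph{certified model} has a
certified set $I\subseteq\{0,1\}^k$ of states, a map from states to worlds with a
certified graph, and a certified strict partial order $\prec$ on $I$. We read
$i\prec j$ as ``$j$ is more normal than $i$''. An \emph{$\ga$-state} is a state whose
world satisfies $\ga$, and $\ga\ev\gb$ holds iff every maximal $\ga$-state is a
$\gb$-state. The model is \emph{ranked} if $\prec$ is the strict part of a total
preorder.

\begin{theorem}\label{thm:models}
Let $\ev$ be the relation of a certified model with $N$ states, whose certificates
have total size $s$. There is a liberal system with auxiliary atoms, of size
polynomial in $s$ and with $\lceil\log N\rceil+1$ defaults, that presents a rational
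relation $\ev'$ such that
\begin{enumerate}
\item $\ga\ev\gb$ implies $\ga\ev'\gb$,
\item $\ga\ev\bot$ iff $\ga\ev'\bot$, and
\item if the model is ranked, then $\ev'$ equals $\ev$.
\end{enumerate}
\end{theorem}

We turn to orderings of formulas. A \emph{rational ordering} $\le$ is a transitive
relation on $\cl_X$ such that $\ga\vdash\gb$ implies $\ga\le\gb$, and such that
$\ga\le\ga\land\gb$ or $\gb\le\ga\land\gb$ always holds. By~\cite[Section~3]{GEO96}, it
determines a rational inference relation $\mathbf C(\le)$, in which $\ga\ev\gb$ holds
iff $\top\le\neg\ga$ or $\neg\ga<\ga\to\gb$.

\begin{corollary}\label{cor:orderings}
Let $\le$ be a rational ordering on $n$ atoms. Suppose that the relations
$\neg x<\neg y$ and $\neg x<\top$ on worlds have certificates of size $s$. Then
$\mathbf C(\le)$ is presented by a liberal system with auxiliary atoms, of size
polynomial in $s$, with at most $n+1$ defaults.
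\end{corollary}

\section{The limits of shortening}
\label{sec:lower}

Corollary~\ref{cor:lists} leaves a gap of one default. To see why, suppose that $R$ is
a power of two. A system with $\log R$ defaults has no unused values, so its score
must be the exact position of each rank, and exact positions count things.

\begin{example}\label{ex:count}
Fix $r\ge1$ and let $t=(2r)^3$. A string $c\in\{0,1\}^t$ selects a set of
three-literal clauses on the atoms $y_1,\ldots,y_r$. Let $\varphi_c$ be their
conjunction and $\#\varphi_c$ the number of its models. Let $\Phi(c,y)$ be a formula of
size polynomial in $r$ saying that $y\models\varphi_c$. On the $n=t+1+r$ atoms $c,b,y$,
consider the system
\[\langle\top;\ c_1,\ldots,c_t,\ \neg b\land\neg\Phi(c,y),\ b,\ y_1,\ldots,y_r\rangle.\]
It has $n+1$ defaults. Distinct worlds have distinct scores, so it has $2^n$ ranks.
Among the worlds with a given $c$, the lowest are those with $b=0$ and
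$y\models\varphi_c$, and those with $b=1$ come next. So the number of worlds below
$(c,1,0^r)$ is exactly $c\,2^{r+1}+\#\varphi_c$.
\end{example}

Counting turns out to be the only obstacle.

\begin{theorem}\label{thm:exact}
With auxiliary atoms allowed, the following are equivalent.
\begin{enumerate}
\item There is a polynomial $q$ such that the relation of every liberal system of
size $s$ with $R$ ranks is presented by a system of size at most $q(s)$ with
$\lceil\log R\rceil$ defaults.
\item There is a polynomial $q$ such that the operator of every schematic chain of
size $s$ with index set $I$ is presented by a system of size at most $q(s)$ with
$\lceil\log|I|\rceil$ defaults.
\item $\PP\subseteq\NP/\poly$.
\end{enumerate}
\end{theorem}

The third condition implies $\mathrm{coNP}\subseteq\NP/\poly$, and so collapses the
polynomial hierarchy to its third level (\cite{YAP83}).

Now suppose that auxiliary atoms are forbidden. The new score must then be computed
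directly from the world, and it cannot consult a witness to learn which values of the
old score are attained. If the attained values look random, it has to leave room for
almost all values. We shall use the following result (\cite{HILL99}). If one-way
functions secure against polynomial-size circuits exist, then there is a
polynomial-time computable $G\colon\{0,1\}^r\to\{0,1\}^{2r}$ with this property: for
every polynomial $p$ and all large $r$, no circuit of size $p(r)$ distinguishes the
image under $G$ of a uniform string from a uniform string with advantage more than
$1/p(r)$.

\begin{theorem}\label{thm:noaux}
Assume that one-way functions secure against polynomial-size circuits exist, and fix
an integer $c\ge1$. There are liberal systems $\cd_r$, of size polynomial in $r$, with
$2r+\lceil c\log r\rceil$ atoms and $m=r^{c+1}$ defaults, for which the following
holds. For every polynomial $q$ and all large $r$, every system of size at most $q(r)$
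without auxiliary atoms that presents $\ev_{\cd_r}$ has at least $(1-3/r)m$ defaults.
\end{theorem}

By Corollary~\ref{cor:lists}, the same relations need only $2r+O(\log r)$ defaults when
auxiliary atoms are allowed. The proof follows a sequence of shrinking intervals, in
the spirit of the lower bounds for order-preserving encryption (\cite{PLZ13}). Some
hardness assumption is unavoidable, for the following reason.

\begin{proposition}\label{prop:eliminate}
If $\NP\subseteq\PT/\poly$, then the auxiliary atoms of any liberal system can be
eliminated, at polynomial cost in size, without changing the presented relation or the
number of defaults.
\end{proposition}

\section{Conclusion}
\label{sec:conclusion}

For lists of defaults, the results can be collected in one statement.

\begin{theorem}
Consider liberal systems of size $s$ with $R$ ranks, and presentations of their
relations whose size is bounded by a fixed polynomial in $s$.
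\begin{enumerate}
\item No presentation has fewer than $\lceil\log R\rceil$ defaults.
\item With auxiliary atoms, $\lceil\log R\rceil+1$ defaults always suffice.
\item With auxiliary atoms, $\lceil\log R\rceil$ defaults always suffice if and only if
$\PP\subseteq\NP/\poly$.
\item Without auxiliary atoms, if one-way functions secure against polynomial-size
circuits exist, no number of defaults polynomial in $\log R$ always suffices.
\end{enumerate}
\end{theorem}

Thus, once auxiliary atoms are admitted, the number of defaults needed to restate a
list at polynomial size is fixed, to within one, by the number of its ranks. The way in
which the list was written plays no part. The price is a hard constraint of large,
though polynomial, size, and we have not tried to lower the exponent.

Two questions remain. Our construction is randomized, and we do not know whether it can
be made deterministic. Also, Theorem~\ref{thm:chains} counts the indices of a chain. It
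is within one default of the optimum when the links are consistent and pairwise
inequivalent, as in Example~\ref{ex:chain}. For a chain with many repeated links, we do
not know whether the number of indices can be replaced by the number of ranks.

\appendix
\section{Proofs}

\begin{proof}[Proof of Lemma~\ref{lem:good}]
If $T=0$, then (a) is vacuous and (b) follows from $|I|\le N=\mu$. So let $T\ge1$, in
which case $\mu\ge L/\varepsilon$.

For (a), fix $\ell<T$ and condition on $h_1,\ldots,h_\ell$. This fixes $I_\ell$. For each
pair $a,b$ that is joined in $I_\ell$ by a chain of $L$ elements, choose one such chain.
The number of its elements that lie in $I_{\ell+1}$ is a sum of $L$ independent fair
bits. Since $\eta\le1$, we have
\[\frac12-\frac1\lambda=\frac{\eta}{2(2+\eta)}\ge\frac\eta6.\]
By Hoeffding's inequality, the sum is at most $L/\lambda$ with probability at most
$\exp(-L\eta^2/18)\le e^{-5k}$. There are at most $k$ levels and $4^k$ pairs. So (a)
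fails with probability at most $k4^ke^{-5k}\le4e^{-5}<0.03$.

For (b), the events $i\in I_T$, for $i\in I$, are pairwise independent and have
probability $2^{-T}$. So the mean and the variance of $|I_T|$ are both at most $\mu$. By
Chebyshev's inequality, (b) fails with probability at most
$1/(\varepsilon^2\mu)\le1/(\varepsilon L)\le1/400$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:heavy}]
Take a heaviest ladder below $i$. We claim that it has fewer than $L$ rungs of each level
$\ell<T$. Suppose not. The rungs of level $\ell$ are consecutive. The first $L$ of them
form a chain in $I_\ell$, say from $a$ to $b$. Replace these $L$ rungs by the chain that
(a) provides, giving its elements level $\ell+1$.

The result is a ladder below $i$. Indeed, the new elements lie between $a$ and $b$, so by
transitivity they are above all earlier elements, and below $i$ and all later elements.
The earlier rungs have levels at least $\ell+1$, because we replaced the \emph{first}
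rungs of level $\ell$, and the later rungs have levels at most $\ell$. We have removed
weight $L\lambda^\ell$ and inserted more than $(L/\lambda)\lambda^{\ell+1}=L\lambda^\ell$.
This contradicts maximality and proves the claim.

There are at most $|I_T|$ rungs of level $T$. By (b), the total number of rungs is
therefore at most
\[TL+(1+\varepsilon)\mu\le kL+4L/\varepsilon=M.\]

It remains to bound the weight. If $T=0$, it is at most $|I|\le N$. If $T\ge1$, then
$L\le\varepsilon\mu$, and $\sum_{\ell<T}\lambda^\ell\le\lambda^T$ because $\lambda>2$.
Hence
\begin{align*}
U(i)&\le L\lambda^T+(1+\varepsilon)\mu\lambda^T
\le(1+2\varepsilon)(1+\eta/2)^TN\\
&\le e^{2\varepsilon+\varepsilon/2}N=e^{5/(8d)}N.
\end{align*}
By convexity, $e^{5/(8d)}\le1+(e^{5/8}-1)/d$, and this is less than $1+1/d$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:labels}]
Identify $\{0,1\}^k$ with the field of $2^k$ elements, which can be constructed in time
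polynomial in $k$ (\cite{SHO90}). For $\ell=1,\ldots,T$, choose independently a uniformly
random polynomial of degree less than $L$ over this field, and let $h_\ell(i)$ be the
first bit of its value at $i$. The values of such a polynomial at any $L$ distinct points
are independent and uniform, so the functions $h_\ell$ are as required. They have
circuits of size polynomial in $k$ and $d$.

Let $(i,v)\in F$ iff $i\in I$ and some ladder below $i$, with at most $M$ rungs, has a
weight whose integer part is $v$. A witness for this lists the rungs. It also contains
witnesses that their elements and $i$ belong to $I$, and witnesses for the comparisons
$i_1\prec i_2,\ldots,i_t\prec i$. A circuit checks these by means of the given
certificates. It further checks that the levels do not increase and that
$h_1(i_j)=\cdots=h_{\ell_j}(i_j)=1$ for each $j$, and it adds up the weights. All weights
are integer multiples of $(4dk)^{-T}$, so the sum is computed exactly, with polynomially
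many bits. This certificate for $F$ is produced in time polynomial in $s$ and $d$.

Suppose that (a) and (b) hold, which by Lemma~\ref{lem:good} has probability at least
$9/10$. By Lemma~\ref{lem:heavy}, the restriction to $M$ rungs excludes no heaviest
ladder, so $u(i)=\lfloor U(i)\rfloor$ for all $i\in I$. Property~1 follows from
\eqref{eq:step}, and Property~3 from Lemma~\ref{lem:heavy}. Property~2 holds because
elements with the same predecessors have the same ladders below them.
\end{proof}

For Theorems~\ref{thm:chains} and~\ref{thm:models}, we need the following lemma.

\begin{lemma}\label{lem:digits}
Let $F$ be produced as in Theorem~\ref{thm:labels}, and let $E$ be a certified relation
between worlds and elements of $I$. From the certificates for $F$ and $E$ one can
construct, in polynomial time, a liberal system with
$m=\lceil\log((1+1/d)N)\rceil$ atomic defaults and a hard constraint in 3-CNF. Whenever
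$u$ has the properties in Theorem~\ref{thm:labels}, this system presents the relation of
the score
\[\sigma(x)=\max\{u(i):(x,i)\in E\},\]
which is undefined when there is no such $i$.
\end{lemma}

\begin{proof}
Introduce auxiliary atoms for an index $i$, for an $m$-bit number $v$, and for witnesses
to $(x,i)\in E$ and to $(i,v)\in F$. Let $H$ be the conjunction of the two certificates.
Bring $H$ into 3-CNF in the usual way, with one more auxiliary atom for each subformula.
The defaults are the digits of $v$, with the most significant first. Every value $u(i)$
is less than $2^m$, so the greatest $v$ that is compatible with $x$ under $H$ is
$\sigma(x)$. Now apply Lemma~\ref{lem:scores}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:chains}]
For $i,j\in I$, put $i\prec j$ iff some world satisfies $B_i\land\neg B_j$. This relation
is certified. Since the links are comparable, it says that $B_j$ is strictly stronger
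than $B_i$. So it is a strict partial order, and indices of equivalent links have the
same predecessors. Apply Theorem~\ref{thm:labels}, and then Lemma~\ref{lem:digits} with
$E=\{(x,i):i\in I\text{ and }x\models B_i\}$.

Suppose that $u$ has the three properties. The score $\sigma$ is defined at $x$ iff $x$
satisfies some link. In that case, let $i(x)$ be the index of a strongest link true at
$x$. Properties~1 and~2 give $\sigma(x)=u(i(x))$. The sets of links true at two worlds
are nested. If $x$ satisfies more links than $y$, then $i(y)\prec i(x)$, and so
$\sigma(y)<\sigma(x)$. If they satisfy equally many, they satisfy the same links, and
$\sigma(x)=\sigma(y)$. Thus $\sigma$ has the same domain and the same order as the score
of the chain in Lemma~\ref{lem:scores}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:lists}]
If $\cd$ has no defaults, add the default $\top$. Apply Theorem~\ref{thm:chains} to the
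chain of Example~\ref{ex:chain}, with $N=|I|=R$, and fix a successful outcome of the
random choices. For the last claim, take $d=1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:models}]
Apply Theorem~\ref{thm:labels} to the states, with $d=1$, and fix a successful outcome.
Apply Lemma~\ref{lem:digits}, where $(x,i)\in E$ means that $x$ is the world of $i$. The
presented relation $\ev'$ is rational, being the relation of a score. We have
$\ga\ev'\gb$ iff all the $\ga$-states that maximize $u$ are $\gb$-states.

By Property~1, an $\ga$-state that maximizes $u$ is a maximal $\ga$-state. This gives
Part~1. For Part~2, both sides say that there are no $\ga$-states. For Part~3, in a ranked
model all maximal $\ga$-states have the same predecessors in $I$. By Property~2 they have
the same label, so all of them maximize $u$ among the $\ga$-states.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:orderings}]
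Let $\ev$ be $\mathbf C(\le)$. As it is rational, it is the relation of some score
$\sigma$. We have $x\ev\bot$ iff $\top\le\neg x$, so the possible worlds are those with
$\neg x<\top$. Let $x$ and $y$ be distinct possible worlds. The formula
$(x\lor y)\to x$ is equivalent to $\neg y$. Hence $x\lor y\ev x$ iff
$\neg x\land\neg y<\neg y$. In a rational ordering, a conjunction is tied with the lesser
of its conjuncts. It follows that $\sigma(x)>\sigma(y)$ iff $\neg x<\neg y$.

So $\ev$ is the relation of the ranked model whose states are the possible worlds, with
$y\prec x$ iff $\neg x<\neg y$. This model is certified and has at most $2^n$ states.
Apply Theorem~\ref{thm:models}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:exact}]
Condition~2 implies Condition~1, by Example~\ref{ex:chain}.

Assume Condition~1. For each $r$, the relation of Example~\ref{ex:count} is then presented
by a system $\cd'$ with $n$ defaults, hard constraint $H'$, and size polynomial in $r$.
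The score of $\cd'$ on the original atoms takes its values in $\{0,\ldots,2^n-1\}$, and it
orders the $2^n$ worlds as the original score does, with no ties. So the score of each
world is the number of worlds below it. By Lemma~\ref{lem:scores}, for every $c$ and $v$,
\[\#\varphi_c\ge v\quad\text{iff}\quad
\exists z\,\bigl[(c,1,0^r,z)\models H'\ \text{and}\
\sigma_{\cd'}(c,1,0^r,z)\ge c\,2^{r+1}+v\bigr].\]
With the systems $\cd'$ as advice, the right-hand side is an $\NP$ condition. Deciding
whether $\#\varphi\ge v$, given a 3-CNF formula $\varphi$ and a number $v$ in binary, is
$\PP$-complete under many-one reductions, by the parsimonious form of the Cook--Levin
theorem. Hence $\PP\subseteq\NP/\poly$.

Assume Condition~3. Since $\PP$ is closed under complement, both answers to a $\PP$ query
have short witnesses, given advice. So $\PT^{\PP}\subseteq\NP/\poly$. Toda
(\cite{TOD91}) proved that $\PP^{\mathrm{PH}}\subseteq\PT^{\PP}$, and therefore
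$\PP^{\NP}\subseteq\NP/\poly$. Consider the following problem: given a certificate for a
set $I$, a formula $B$, a world $x$ and a number $v$, do more than $v$ indices $i\in I$
satisfy $x\models B_i$? It lies in $\PP^{\NP}$, so it has nondeterministic circuits of
polynomial size.

Fix a schematic chain in such a circuit, and let $v$ range over the numbers with
$\lceil\log|I|\rceil$ bits. We obtain a formula $H(x,v,z)$. Take it as the hard
constraint, and take the digits of $v$ as the defaults. If $x$ satisfies no link, then no
$v$ is compatible with it. If $x$ satisfies $f\ge1$ links, the greatest compatible $v$ is
$f-1$, which fits into the available bits because $f\le|I|$. By Lemma~\ref{lem:scores},
this system presents the operator of the chain. So Condition~2 holds.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:noaux}]
Let $G$ be the generator described before the theorem, and write
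$G(w)=(G_0(w),G_1(w))$, where both halves have $r$ bits. Define strings $\pi_i(w)$ of
length $ir$ as follows: $\pi_0(w)$ is empty, and $\pi_{i+1}(w)$ is $\pi_i(G_0(w))$
followed by $G_1(w)$. Let $J=r^c$. The worlds of $\cd_r$ are the triples $(i,w,y)$, where
$i$ has $\lceil c\log r\rceil$ bits and $w,y\in\{0,1\}^r$. The hard constraint says that
$i<J$. The defaults are the $m=Jr$ digits of the string
\[\kappa(i,w,y)=\pi_i(w)\;y\;0^{(J-1-i)r}.\]
This string is computable in polynomial time, so $\cd_r$ has polynomial size. Its score is
$\kappa$.

Let $\cd'$ be a system without auxiliary atoms, of size at most $q(r)$ and with $m'$
defaults, that presents the same relation. Then $m'\le q(r)$. The score
$\tau=\sigma_{\cd'}$ has the same domain and order as $\kappa$, its values are less than
$2^{m'}$, and it is computed by a circuit of polynomial size. Put $Y=2^r-1$. For $i<J$ and
$y<Y$, let
\[\Delta_i(w)=\tau(i,w,Y)-\tau(i,w,0),\qquad g_i(w,y)=\tau(i,w,y+1)-\tau(i,w,y).\]
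Each gap $g_i(w,y)$ is at least $1$, and the $Y$ gaps add up to $\Delta_i(w)$. Let
$\len(a)$ be the number of binary digits of a positive integer $a$, so that
$\log a<\len(a)\le\log a+1$. Let $\Lambda_i$ be the mean of $\len(\Delta_i(w))$ over a
uniform $w$. Since $Y\le\Delta_i(w)<2^{m'}$, we have
\begin{equation}\label{eq:range}
r\le\Lambda_i\le m'.
\end{equation}

We shall show that $\Lambda_{i+1}\le\Lambda_i-(r-3)$ whenever $i+1<J$, provided that $r$ is
large. Define
\[f_i(w,y)=\begin{cases}\len(g_i(w,y))&\text{if }y<Y,\\ m'&\text{if }y=Y.\end{cases}\]

First, suppose that $G(w')=(w,y)$ with $y<Y$. Every string $\kappa(i+1,w',y')$ begins with
$\pi_i(w)\,y$. So it is at least $\kappa(i,w,y)$ and less than $\kappa(i,w,y+1)$. As $\tau$
orders the worlds in the same way, we get $\Delta_{i+1}(w')\le g_i(w,y)$. Hence
$\len(\Delta_{i+1}(w'))\le f_i(G(w'))$. This inequality also holds when $y=Y$, trivially.
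Taking means over a uniform $w'$, we obtain
\begin{equation}\label{eq:nested}
\Lambda_{i+1}\le\mathbb E\,f_i(G(w')).
\end{equation}

Second, the mean of $f_i$ under any distribution is the sum, over $t=1,\ldots,m'$, of the
probabilities that $f_i\ge t$. These conditions are tested by circuits whose size is
bounded by one polynomial in $r$, for all $i$, $t$ and $\cd'$. For large $r$, each of
these circuits has advantage at most $1/(2q(r))$ against $G$. So, for uniform $w'$, $w$
and $y$,
\begin{equation}\label{eq:prg}
\mathbb E\,f_i(G(w'))\le\mathbb E\,f_i(w,y)+\tfrac12.
\end{equation}

Third, fix $w$. By the concavity of the logarithm, and since $\log Y\ge r-1$,
\[\frac1Y\sum_{y<Y}\len(g_i(w,y))\le1+\log\frac{\Delta_i(w)}Y\le\len(\Delta_i(w))-r+2.\]
The value $y=Y$ adds at most $m'2^{-r}$ to the mean over $y$, and this is at most $1/2$ for
large $r$. Therefore
\begin{equation}\label{eq:jensen}
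\mathbb E\,f_i(w,y)\le\Lambda_i-r+\tfrac52.
\end{equation}

Together, \eqref{eq:nested}, \eqref{eq:prg} and \eqref{eq:jensen} give
$\Lambda_{i+1}\le\Lambda_i-(r-3)$. By \eqref{eq:range},
\[m'\ge\Lambda_0\ge\Lambda_{J-1}+(J-1)(r-3)\ge J(r-3)=(1-3/r)m.\qedhere\]
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:eliminate}]
Given a system $\cd$ and a world $x$ on the original atoms, one can decide whether the
score $\sigma(x)$ of Lemma~\ref{lem:scores} is defined, and compute its digits, in
polynomial time with an $\NP$ oracle. If $\NP\subseteq\PT/\poly$, these computations have
circuits of polynomial size. Fix $\cd$ in these circuits. Take the first as the hard
constraint and those for the digits as the defaults. The new system has no auxiliary atoms,
and its score is $\sigma$.
\end{proof}

\end{document}
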